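# How few model updates suffice? A tradeoff between updates and gradient computations in stochastic convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Large batches reduce the number of model updates that stochastic gradient descent (SGD) needs, but past some point they waste gradient computations. This work locates that point for convex objectives, over all methods that see unbiased gradients of bounded variance. Suppose SGD needs $n$ gradients to minimize a Lipschitz convex function in $d\ge n$ dimensions. We show that every method using $\tilde O(n)$ gradients needs $\tilde\Omega(\min\{n,(dn)^{1/3}\})$ model updates, however it adapts its batch sizes and wherever it evaluates gradients. This matches the better of SGD and ball acceleration. Earlier lower bounds in this regime stop at $\sqrt d$ updates, and ours reaches $d^{2/3}$. The result follows from a tradeoff: a method that beats the known rates with $T\ll d^{2/3}$ updates needs $\tilde\Omega(nd^4/T^6)$ gradients. We also give versions for smooth and strongly convex functions, for bounded noise, and for inexact gradients.

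## 1 Introduction

Mini-batch SGD minimizes a function $F:\mathbb R^d\to\mathbb R$ using random vectors $G(x,z)$ whose mean is $\nabla F(x)$. Its $t$-th model update is

$$x_{t+1}=x_t-\frac{\gamma_t}{B_t}\sum_{i=1}^{B_t}G(x_t,z_{t,i}).$$

The gradients in a batch can be computed simultaneously. The number of updates $T$ therefore measures time, and the number of gradient computations $N=\sum_tB_t$ measures work.

Sievert and Shah (2019) adapt $B_t$ with the aim of matching gradient descent in updates and SGD in gradient computations. They also point out that lower bounds for mini-batch methods are not well understood. Gradient descent is not the limit on updates: momentum needs fewer, and so do methods that spread a batch over many different points.

### 1.1 Contributions

How few updates can *any* method make while computing about as many gradients as SGD?

Let $F$ be convex and $L$-Lipschitz with a minimizer of norm at most $R$, and let the noise have variance at most $L^2$. SGD reaches error $\varepsilon$ with $O(n)$ gradients, where

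$$n:=(LR/\varepsilon)^2 .$$

For $n\le\sqrt d$, batches save at most logarithmic factors (Bubeck et al., 2019). For larger $n$, the ball acceleration method of Carmon et al. (2023) makes $\tilde O((dn)^{1/3})$ updates with $\tilde O(n)$ gradients. The known lower bound, however, stays at $\tilde\Omega(\sqrt d)$. The two bounds separate exactly where batching starts to help.

This work does the following:

- Proves that $\tilde\Theta(\min\{n,(dn)^{1/3}\})$ updates are optimal among methods with $\tilde O(n)$ gradient computations, for all $n\le d$. The largest efficient batch size is then $\tilde\Theta(1+(n^2/d)^{1/3})$.
- Proves a tradeoff between updates and gradient computations. For $n\le d$, any polynomial improvement on these update counts costs a polynomial factor in gradients.
- Shows that accelerated mini-batch SGD is optimal in the same sense for smooth convex and strongly convex functions, as long as it makes at most $d^{2/3}$ updates.
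- Proves lower bounds above $\sqrt d$ for almost surely bounded noise, and for slightly inexact gradients with batches of any polynomial size.

Section 3 defines the model and Section 4 states the main results. Section 5 covers the other kinds of gradient error. Proofs are in the appendices.

## 2 Related work

**Increasing and adaptive batch sizes.** Growing batches are analyzed by Friedlander and Schmidt (2012), Byrd et al. (2012) and Sievert and Shah (2019). For $\beta$-smooth convex functions and noise of variance $\sigma^2$, accelerated SGD with batch size $B$ has expected error $O(\beta R^2/T^2+\sigma R/\sqrt{BT})$ (Lan, 2012; see also Dekel et al., 2012). Ghadimi and Lan (2013) treat the strongly convex case.

**Batches spread over many points.** Randomized smoothing needs $O(d^{1/4}\sqrt n)$ updates (Duchi et al., 2012). Bubeck et al. (2019) improve this to $\tilde O((dn)^{1/3})$ with exact gradients and conjecture that their rate is optimal. Carmon et al. (2023, Thm. 1) need only unbiased subgradients with second moment $O(L^2)$. They reach expected error $\varepsilon$ with $\tilde O((dn)^{1/3})$ rounds and $\tilde O((dn)^{1/3}+n)$ gradients. Jambulapati et al. (2024) reduce the depth of the computation between rounds.

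**Lower bounds.** Every method needs $N=\Omega(n)$ (Nemirovski and Yudin, 1983). For polynomial batch sizes, Nemirovski (1994) proves that $\tilde\Omega(\min\{n,d^{1/3}\})$ updates are needed. Balkanski and Singer (2018), Diakonikolas and Guzmán (2019) and Nie et al. (2026) give related bounds and treat other geometries. Bubeck et al. (2019) reach $\tilde\Omega(\min\{n,\sqrt d\})$ by adding a "wall" to Nemirovski's function.

The rate $(dn)^{1/3}$ is sometimes quoted as a lower bound (e.g., Abronin et al., 2026, Sec. 9.4), but the published proofs we know stop at $\sqrt d$. Two other stochastic lower bounds concern different regimes. Woodworth et al. (2018) let the dimension grow with the number of queries, and Duchi et al. (2018) let the batch size grow in a fixed dimension.

**Borrowed tools.** Our hard function uses Nemirovski's chain, smoothed as in Nesterov (2005), and the idea of a wall from Bubeck et al. (2019). Revealing a direction rarely, with a large weight, comes from Arjevani et al. (2023). Our oracle is a randomized telescoping sum in the style of Rhee and Glynn (2015). One step is a version of the fact that the monotone cone has logarithmic statistical dimension (Amelunxen et al., 2014).

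The new ingredients are a wall that is allowed to leak information and a fixed noise distribution that delays the leak.

## 3 Preliminaries

All norms are Euclidean, and $F^\star=\min F$.

**Definition 1.** $\mathcal F(L,\beta,R)$ is the class of convex functions on $\mathbb R^d$ that are $L$-Lipschitz, have $\beta$-Lipschitz gradients, and have a minimizer of norm at most $R$. We allow $L=\infty$. We also allow $\beta=\infty$, in which case gradients may be subgradients.

**Definition 2.** An *oracle of variance $\sigma^2$* for $F$ is a map $G(x,z)$ and a distribution of seeds $z$ such that, for every $x$,
$$\mathbb E\,G(x,z)=\nabla F(x),\qquad \mathbb E\|G(x,z)-\nabla F(x)\|^2\le\sigma^2 .$$
Each query uses an independent seed, so the oracle has no memory.

**Definition 3.** A *$(T,N)$-method*, with $T,N\ge1$, is a randomized algorithm that runs for $T$ rounds. In each round it chooses any number of points of $\mathbb R^d$, based on earlier answers, and receives an oracle answer at each. It makes at most $N$ queries in total and outputs any point $\hat x$. It *solves* a class if $\mathbb EF(\hat x)-F^\star\le\varepsilon$ for every function in the class and every allowed oracle.

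We count each round as one model update. The definition covers momentum, preconditioning, and any rule that sets batch sizes from observed gradients.

Throughout,

$$\Lambda=\ln(3dN),\qquad T_0=\min\Big\{n,\ \sqrt{\beta R^2/\varepsilon},\ (dn/\Lambda)^{1/3}\Big\},\qquad \omega=\max\Big\{1,\frac{N\varepsilon^2}{\sigma^2R^2}\Big\}.$$

Up to logarithms, $T_0$ is the smallest update count among SGD, accelerated SGD and ball acceleration. The *overhead* $\omega$ compares $N$ with the statistical cost $\sigma^2R^2/\varepsilon^2$. The letter $c$ denotes a small positive absolute constant. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $d$, $N$ and the problem parameters.

## 4 Limits on convergence

Section 4.1 bounds the number of model updates, and Section 4.2 turns this into a bound on gradient computations. Table 1 summarizes the Lipschitz case.

| Regime | Earlier lower bound | This work | Upper bound from Section 2 |
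|---|---|---|---|
| $n\le\sqrt d$ | $n$ | $n$ | $n$ |
| $\sqrt d\le n\le d$ | $\sqrt d$ | $(dn)^{1/3}$ | $(dn)^{1/3}$ |
| $d\le n\le\mathrm{poly}(d)$ | $\sqrt d$ | $d^{2/3}$ | $(dn)^{1/3}$ |

*Table 1: Model updates for methods with $\tilde O(n)$ gradient computations, when $\sigma=L$ and $\beta=\infty$. Logarithms are omitted.*

### 4.1 Model updates

**Theorem 1.** *Let $\sigma>0$. If a $(T,N)$-method solves $\mathcal F(L,\beta,R)$ with oracles of variance $\sigma^2$, then*

$$T\ \ge\ c\,\min\Big\{T_0,\ \max\big\{\sqrt{d/\Lambda},\ Q\big\}\Big\}\tag{1}$$

*with $Q=d^{2/3}\,\omega^{-1/6}\,\Lambda^{-7/6}$.*

The term $\sqrt{d/\Lambda}$ recovers the bound of Bubeck et al. (2019). The term $Q$ is new, and it makes the bound tight whenever the dimension is at least SGD's sample size.

**Corollary 2.** *Let $\sigma=L$ and $1\le n\le d$, and put*
$$T^\star=1+\min\Big\{n,\sqrt{\beta R^2/\varepsilon},(dn)^{1/3}\Big\}.$$
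*Some method solves $\mathcal F(L,\beta,R)$ with $T=\tilde O(T^\star)$ and $N=\tilde O(n)$. Every method that solves it with $N=\tilde O(n)$, or even with $N=\tilde O(d^2/n)$, has $T=\tilde\Omega(T^\star)$.*

Theorem 1 also applies without a Lipschitz bound.

**Corollary 3.** *Consider oracles of variance $\sigma^2>0$.*

1. *A method that solves $\mathcal F(\infty,\beta,R)$ with $N=\tilde O(\sigma^2R^2/\varepsilon^2)$ has $T=\tilde\Omega(\min\{\sqrt{\beta R^2/\varepsilon},\,d^{2/3}\})$.*
2. *Let $\beta\ge2\alpha$. A method that solves the class of $\alpha$-strongly convex, $\beta$-smooth functions with $F(0)-F^\star\le10\varepsilon$, using $N=\tilde O(\sigma^2/(\alpha\varepsilon))$, has $T=\tilde\Omega(\min\{\sqrt{\beta/\alpha},\,d^{2/3}\})$.*

In both parts the first term is the update count of accelerated mini-batch SGD.

**Key Lemma.** The proofs rest on one family of functions. Fix an integer $k$ and numbers $\delta,\theta>0$ with

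$$8\le k\le d/2,\qquad 1/k\le\theta\le k^{-1/2},\qquad 16\,\theta k^{3/2}\delta\le1.\tag{2}$$

These imply $k\delta^2\le1/256$. Later $k$ will be a multiple of $T$, and $\delta$ will be about $d^{-1/2}$. Put

$$\lambda=\delta^2(1+\ln k),\qquad \ell=\lfloor k\delta^2/\theta^2\rfloor .$$

Let $v_1,\dots,v_k$ be orthonormal. From now on $x_i=\langle v_i,x\rangle$, and $\rho(x)$ is the distance from $x$ to the span of $v_1,\dots,v_k$.

The first ingredient is a *chain*. For $1\le r\le k$, let

$$\chi_i(x)=1-\frac ik-\sqrt k\,x_i,\qquad a_r(x)=\theta+\theta\max_{\pi\in\mathbb R^r_{\ge0},\ \sum_i\pi_i\le1}\Big\{\sum_{i\le r}\pi_i\chi_i(x)-\frac{\|\pi\|^2}{4k}\Big\}.$$

The second is a narrowing *tube* around the points $s_i=k^{-1/2}(v_1+\dots+v_i)$, where $s_0=0$. For $0\le j\le k$, let

$$K_j=\operatorname{conv}\bigcup_{i=0}^{j}\mathbb B\big(s_i,\ \theta(1-i/k)\big),$$

where $\mathbb B$ denotes a closed ball. With $\Pi$ denoting projection, put

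$$u_j(x)=x-\Pi_{K_j}x,\qquad b_j=\|u_j\|,\qquad D_j=\ln(\theta+b_j).$$

The hard function combines the two:

$$F(x)=\max_{0\le\tau\le1}\Big\{\tau\,b_k(x)+\frac{1-\tau^2}{2}\,a_k(x)\Big\}.\tag{3}$$

Its *truncated gradients* are

$$g_{r,j}=q+\frac{1-\|q\|^2}{2}\,\nabla a_r,\qquad\text{where } q=\frac{u_j}{\max\{a_r,b_j\}} .$$

Computing $g_{r,j}$ requires only $v_1,\dots,v_{\max\{r,j\}}$. Appendix A shows that $\nabla F=g_{k,k}$.

**Definition 4.** A point $x$ is *$m$-blind* if $|x_{i+1}+\dots+x_j|\le\delta\rho(x)\sqrt{j-i}$ for all $m\le i<j\le k$.

When the $v_i$ are random, a point chosen from knowledge of $v_1,\dots,v_m$ alone is $m$-blind with high probability.

**Lemma 4.** *Let $x$ be $m$-blind, with $0\le m\le k/2$. Then at $x$:*

1. *$g_{k,j}=g_{m+1,j}$ for every $j$;*
2. *$0\le D_m-D_k\le\lambda$;*
3. *$u_j=u_k$ whenever $m+\ell\le j\le k$;*
4. *$F(x)-F^\star>\theta/8$.*

Part 1 says that the chain reveals one new vector per round. If $\ell=0$, the tube reveals nothing, but under (2) this forces $k=O(1/\delta)$. That is the $\sqrt d$ barrier.

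For longer chains the exact gradient does expose unseen vectors. By parts 2 and 3, the exposed piece has norm $\tilde O(d^{-1/2})$ and involves only the next $\ell$ vectors. An unbiased oracle of unit variance can withhold so small a piece from all but an $\tilde O(1/d)$ fraction of the queries.

The oracle has no memory, so it must do this without knowing $m$. Appendix B achieves this by randomly rounding the numbers $D_j$.

### 4.2 Number of gradient computations

Theorem 1 gives the price of beating the known methods.

**Corollary 5.** *In the setting of Theorem 1, if $T<c\min\{T_0,\ d^{2/3}\Lambda^{-7/6}\}$, then*

$$N\ \ge\ \frac{c^6}{\Lambda^7}\cdot\frac{\sigma^2R^2}{\varepsilon^2}\cdot\frac{d^4}{T^6}.$$

It also determines the value of a given batch size over a wide range.

**Corollary 6.** *Let $\sigma=L$, $\beta=\infty$ and $\sqrt d\le n\le d$. Let $1\le B\le d^{5/3}/n^{4/3}$. Among methods whose batches have size at most $B$, the optimal number of model updates is*

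$$\tilde\Theta\big(n/B+(dn)^{1/3}\big).$$

For example, take $n=d^{3/4}$. The speedup is linear up to batch size $d^{1/6}$, where $d^{7/12}$ updates suffice. Raising the batch size from $d^{1/6}$ to $d^{2/3}$ then saves at most logarithmic factors.

## 5 Practical considerations

The oracle behind Theorem 1 occasionally returns a very large vector. Two other common models of gradient error rule this out, and both still give bounds above $\sqrt d$.

### 5.1 Bounded noise

**Theorem 7.** *Suppose the method is only required to work with unbiased oracles that satisfy $\|G(x,z)-\nabla F(x)\|\le\sigma$ for all $x$ and $z$. Then (1) holds with*

$$Q=\frac{d^{2/3}}{\Lambda}\,\max\Big\{1,\frac{N\varepsilon}{\sigma R}\Big\}^{-2/9}.$$

For $\sigma=L$ and $N=\tilde O(n)$, this gives $Q=\tilde\Omega(d^{2/3}n^{-1/9})$. So the rate $\min\{n,(dn)^{1/3}\}$ remains optimal for all $n\le d^{3/4}$, even if every stochastic gradient has norm at most $2L$.

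### 5.2 Inexact gradients

Numerical errors need not average out. A *$\zeta$-inexact oracle* answers each query with a vector within distance $\zeta$ of the gradient. The error may depend on the point and on the round.

**Theorem 8.** *Let $0<\zeta\le\varepsilon/R$. If a $(T,N)$-method solves $\mathcal F(L,\beta,R)$ with $\zeta$-inexact oracles, then (1) holds with $Q=(d\zeta R/\varepsilon)^{2/3}/\Lambda$.*

Here $N$ enters only through a logarithm. For $n\le d$ and $\zeta=L/\sqrt d$, we get $Q=(dn)^{1/3}/\Lambda$. In this range, the lower bound conjectured by Bubeck et al. (2019) therefore holds for every polynomial batch size once gradients carry errors of norm $L/\sqrt d$.

## 6 Conclusion & Future work

For $n\le d$, this work determines up to logarithms how few model updates are compatible with SGD's number of gradient computations. It also shows that making polynomially fewer updates requires polynomially more gradients.

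We prove no matching upper bound for $n>d$, and we do not show that the exponent 6 in Corollary 5 is sharp. Our bounds above $\sqrt d$ need gradient error, so they do not decide the conjecture of Bubeck et al. for exact gradients.

The oracle model is the general one in which the matching upper bounds are proved. It supplies no loss values, and $G(\cdot,z)$ need not be the gradient of a loss. A natural next question is whether convexity of each example's loss allows fewer updates at the same cost.

## Appendix A: The hard function

### A.1 Basic properties

**The chain.** The function $a_r$ is convex. The maximizer $\pi$ in its definition is the projection of $2k(\chi_1,\dots,\chi_r)$ onto the feasible set, and $\nabla a_r=-\theta\sqrt k\sum_i\pi_iv_i$. Hence $\|\nabla a_r\|\le\theta\sqrt k\le1$, and $\nabla a_r$ is $2\theta k^2$-Lipschitz.

Also, $a_r$ is nondecreasing in $r$, and

$$\max\Big\{0,\ \max_{i\le r}\chi_i-\frac1{4k}\Big\}\le\frac{a_r}{\theta}-1\le\max\Big\{0,\ \max_{i\le r}\chi_i\Big\}.\tag{4}$$

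Moving mass from a coordinate $\pi_i>0$ to another coordinate $\pi_{i'}$ changes the objective at rate $\chi_{i'}-\chi_i-(\pi_{i'}-\pi_i)/(2k)$. This rate cannot be positive, and $\pi_{i'}-\pi_i<1$. So

$$\pi_i>0\quad\Longrightarrow\quad\chi_i>\chi_{i'}-\frac1{2k}\ \text{ for all }i'\le r.\tag{5}$$

**The tube.** A convex combination of balls is the ball with the combined center and radius. Thus $K_j$ is the union of the balls $\mathbb B(y,\operatorname{rad}(y))$ over $y\in Y_j$, where

$$Y_j=\Big\{\sum_{i\le j}y_iv_i:\ k^{-1/2}\ge y_1\ge\dots\ge y_j\ge0\Big\},\qquad \operatorname{rad}(y)=\theta-\frac{\theta}{\sqrt k}\sum_iy_i .$$

It follows that

$$b_j(x)=\max\Big\{0,\ \min_{y\in Y_j}\big(\|x-y\|-\operatorname{rad}(y)\big)\Big\}\ \ge\ \rho(x)-\theta.\tag{6}$$

The sets $K_j$ increase with $j$, so $b_j$ and $D_j$ are nonincreasing. Since $\Pi_{K_j}x\in K_k$, the obtuse-angle property of the projection onto $K_k$ gives

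$$\|u_j-u_k\|^2\le b_j^2-b_k^2.\tag{7}$$

**Lemma 9.** *The function $F$ in (3) is convex, $1$-Lipschitz and $5\theta k^2$-smooth, with $\nabla F=g_{k,k}$. It attains $F^\star=\theta/2$ at the unit vector $s_k$, and $F(0)\le\theta$. At every point and for all $r,j$,*

$$\|g_{r,j}\|\le1,\qquad\|g_{k,j}-\nabla F\|^2\le64\,(D_j-D_k).\tag{8}$$

*Proof.* $F$ is a maximum of nonnegative combinations of convex functions, so it is convex.

Explicitly, $F=(a_k^2+b_k^2)/(2a_k)$ if $b_k\le a_k$, and $F=b_k$ otherwise. This is a $C^1$ function of $(a_k,b_k^2)$, and $\nabla b_k^2=2u_k$. The chain rule gives $\nabla F=g_{k,k}$. Since $\|q\|\le1$, we have $\|g_{r,j}\|\le\|q\|+(1-\|q\|^2)/2\le1$.

Everywhere $F\ge a_k/2\ge\theta/2$. At $s_k$ we have $b_k=0$ and $a_k=\theta$. At $0$ we have $b_k=0$ and $a_k\le2\theta$. This gives the stated values.

We use two elementary facts. First, if $\|w\|\le1$, the map $q\mapsto q+\frac12(1-\|q\|^2)w$ is 2-Lipschitz on the unit ball. Second, if $M,M'>0$ and $\|u'\|\le M'$, then

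$$\Big\|\frac uM-\frac{u'}{M'}\Big\|\le\frac{\|u-u'\|+|M-M'|}{M}.$$

Both $u_k$ and $\max\{a_k,b_k\}$ are 1-Lipschitz in $x$, and the latter is at least $\theta$. So $q$ is $(2/\theta)$-Lipschitz. Therefore $\nabla F$ has Lipschitz constant at most $4/\theta+\theta k^2\le5\theta k^2$.

Finally, let $M_j=\max\{a_k,b_j\}$. Then $M_j\ge(\theta+b_j)/2$ and $|M_j-M_k|\le\|u_j-u_k\|$. The two facts and (7) give

$$\|g_{k,j}-g_{k,k}\|^2\le\frac{16(b_j^2-b_k^2)}{M_j^2}\le\frac{32(b_j-b_k)}{M_j}\le64\Big(1-\frac{\theta+b_k}{\theta+b_j}\Big)\le64(D_j-D_k).\qquad\blacksquare$$

### A.2 Proof of Lemma 4

Write $\rho=\rho(x)$. Blindness and (2) give

$$\sqrt k\,|x_i|\le\sqrt k\,\delta\rho\le\frac{\rho}{16k\theta}\qquad\text{for } i>m.\tag{9}$$

**Part 1.** Let $\pi$ be the maximizer defining $a_k(x)$. If $\pi_i=0$ for all $i>m+1$, then $a_k$ and $a_{m+1}$ have the same value and gradient at $x$, and the claim follows.

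Otherwise $\pi_i>0$ for some $i>m+1$. By (5) and (9),

$$-\frac1{2k}<\chi_i-\chi_{m+1}\le-\frac1k+\frac{\rho}{8k\theta},$$

so $\rho>4\theta$. The same two inequalities show that every $\chi_{i'}$ is at most $1+\rho/(16k\theta)$. By (4) and (6),

$$a_{m+1}\le a_k\le2\theta+\rho/16\le\rho-\theta\le b_j .$$

Hence $g_{k,j}$ and $g_{m+1,j}$ both equal $u_j/b_j$.

**Part 2.** Let $y\in Y_k$ minimize $\|x-y\|-\operatorname{rad}(y)$, and set $y_{k+1}=0$. Write $y=y'+y''$, where $y'\in Y_m$ consists of the first $m$ coordinates. Summation by parts, blindness and Cauchy–Schwarz give

$$\begin{aligned}\langle x,y''\rangle&=\sum_{j>m}(y_j-y_{j+1})(x_{m+1}+\dots+x_j)\\&\le\delta\rho\sum_{j>m}(y_j-y_{j+1})\sqrt{j-m}\\&=\delta\rho\sum_{j>m}y_j\big(\sqrt{j-m}-\sqrt{j-m-1}\big)\ \le\ \sqrt\lambda\,\rho\,\|y''\|.\end{aligned}$$

The last step uses $\sqrt i-\sqrt{i-1}\le1/\sqrt i$ and $\sum_{i\le k}1/i\le1+\ln k$. Since $\rho\le\|x-y\|$,

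$$\|x-y'\|^2=\|x-y\|^2+2\langle x,y''\rangle-\|y''\|^2\le\|x-y\|^2+\lambda\rho^2\le\big(\|x-y\|+\lambda\rho\big)^2 .$$

Also $\operatorname{rad}(y')\ge\operatorname{rad}(y)$. So (6) gives $b_m\le b_k+\lambda\rho\le b_k+\lambda(\theta+b_k)$. Therefore $D_m-D_k\le\ln(1+\lambda)\le\lambda$.

**Part 3.** Take the same $y$, and suppose its last positive coordinate has index $J>m$. Then $x\ne y$, since $x=y$ would give $\rho=0$ and hence $y_J=x_J=0$.

For small $h>0$, the point $y-h(v_{m+1}+\dots+v_J)$ lies in $Y_k$. The derivative of the objective in this direction is nonnegative, so

$$\frac{\theta(J-m)}{\sqrt k}\le\frac{\sum_{i=m+1}^J(x_i-y_i)}{\|x-y\|}\le\delta\sqrt{J-m}.$$

Thus $J-m\le\ell$. In all cases, then, $y\in Y_j$ for $j\ge m+\ell$. For such $j$ we get $b_j=b_k$, and (7) gives $u_j=u_k$.

**Part 4.** If $\rho\ge2\theta$, then $F(x)\ge b_k\ge\theta$, and the claim holds. Otherwise (4) and (9) give

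$$\frac{a_k}\theta-1\ge\chi_{m+1}-\frac1{4k}\ge\frac12-\frac{11}{8k}>\frac14 .$$

Hence $F(x)\ge a_k/2>\theta/2+\theta/8$. $\blacksquare$

## Appendix B: The oracle

From here on, take $\delta^2=64\Lambda/d$. Let $H=\lceil\log_2(1/\lambda)\rceil$. Since $64/d\le\lambda\le1/256$ and $1+\ln k\le\Lambda$,

$$1\le2^H\lambda<2,\qquad H+1\le\tfrac32\Lambda,\qquad\lambda\le\Lambda\delta^2.\tag{10}$$

Fix a noise level $\sigma_0>0$. For $0\le h\le H$, define probabilities in one of two ways:

$$\text{(V)}\quad p_h=\min\Big\{1,\frac{400(H+1)}{2^h\sigma_0^2}\Big\},\qquad\qquad\text{(B)}\quad p_h=\min\Big\{1,\frac{20(H+1)}{2^{h/2}\sigma_0}\Big\}.$$

Choice (V) is for bounded variance and choice (B) is for bounded noise.

A seed is $z=(U,\xi_0,\dots,\xi_H)$. Its entries are independent, $U$ is uniform on $[0,1)$, and $\xi_h$ is Bernoulli with mean $p_h$.

For indices $r$ and $j$, define $G_{r,j}(x,z)$ as follows. Let $J_H=j$. For $0\le h<H$, let

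$$J_h=\min\Big\{i\in\{0,\dots,j\}:\ \big\lfloor2^h(D_i+U)\big\rfloor=\big\lfloor2^h(D_j+U)\big\rfloor\Big\}.$$

So $J_h$ is the first index $i$ for which $D_i$ and $D_j$ share a cell of a randomly shifted grid of width $2^{-h}$. Put

$$\Delta_0=g_{r,J_0},\qquad\Delta_h=g_{r,J_h}-g_{r,J_{h-1}}\ \ (h\ge1),\qquad G_{r,j}(x,z)=\sum_{h=0}^H\frac{\xi_h}{p_h}\,\Delta_h .$$

Computing $G_{r,j}$ requires only $v_1,\dots,v_{\max\{r,j\}}$. The oracle given to the method is $G=G_{k,k}$. For an index $m$, call $G_{m+1,\,m}$ the *near answer* and $G_{m+1,\,\min\{k,m+\ell\}}$ the *far answer*.

**Lemma 10.** *$G$ is unbiased. Under (V) its variance is at most $\sigma_0^2$, and under (B) it always satisfies $\|G-\nabla F\|\le\sigma_0$.*

*If $x$ is $m$-blind with $m\le k/2$, then $G(x,z)$ equals the far answer for every $z$. It differs from the near answer with probability at most $p$ over $z$, where*

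$$p=1350\,\Lambda^3\delta^2/\sigma_0^2\ \text{ under (V)},\qquad p=225\,\Lambda^{3/2}\delta/\sigma_0\ \text{ under (B)}.$$

*Proof.* For $r=j=k$, the increments sum to $g_{k,k}=\nabla F$. Hence

$$G-\nabla F=\sum_h(\xi_h/p_h-1)\Delta_h .$$

Given $U$, these terms are independent with mean zero, and those with $p_h=1$ vanish.

By construction $D_{J_h}-D_k\le2^{-h}$. So (8) gives $\|\Delta_h\|\le8(1+\sqrt2)2^{-h/2}\le20\cdot2^{-h/2}$ for $h\ge1$, and $\|\Delta_0\|\le1$. Under (V), each term therefore has second moment at most $\sigma_0^2/(H+1)$. Under (B), each has norm at most $\sigma_0/(H+1)$. This proves the first paragraph of the lemma.

Now let $x$ be $m$-blind. Lemma 4(1) lets us replace $r=k$ by $r=m+1$. By Lemma 4(3), replacing $j=k$ by $\min\{k,m+\ell\}$ changes neither $u_j$ nor $D_j$. It therefore changes no $J_h$ with $h<H$, and no increment. So $G$ is the far answer.

Next compare $j=k$ with $j=m$. For $h<H$, the index $J_h$ is the same in both cases unless the grid of width $2^{-h}$ separates $D_m$ from $D_k$. By Lemma 4(2), this has probability at most $2^h\lambda$. The same bound holds trivially for $h=H$, because $2^H\lambda\ge1$.

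The $h$-th term of the sum changes only if $\xi_h=1$ and one of $J_h,J_{h-1}$ changes. Since $\xi_h$ is independent of $U$, the two answers differ with probability at most

$$\tfrac32\lambda\sum_{h=0}^H2^hp_h .$$

This is at most $600(H+1)^2\lambda/\sigma_0^2$ under (V), and at most $150(H+1)\sqrt\lambda/\sigma_0$ under (B). Apply (10). $\blacksquare$

## Appendix C: Lower bounds

Let $(v_1,\dots,v_k)$ be a uniformly random orthonormal frame, independent of the seeds and of the method's randomness.

### C.1 Queries stay blind

**Lemma 11.** *Let $m\le k/2$. Let $X$ be a function of $v_1,\dots,v_m$ and of randomness independent of the frame. Then $X$ fails to be $m$-blind with probability at most $2k^2e^{-4\Lambda}$.*

*Proof.* Condition on $v_1,\dots,v_m$ and on the independent randomness. Let $X'$ be the component of $X$ orthogonal to $v_1,\dots,v_m$.

For $m\le i<j\le k$, the vector $w=(v_{i+1}+\dots+v_j)/\sqrt{j-i}$ is uniform on the unit sphere of a space of dimension $d-m\ge d/2$. The spherical cap bound (Ball, 1997, Lemma 2.2) gives

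$$\Pr\big(|\langle w,X'\rangle|>\tfrac\delta2\|X'\|\big)\le2e^{-(d-m)\delta^2/8}\le2e^{-4\Lambda}.$$

There are at most $k^2$ such pairs. If none of these events occurs, then $\rho(X)^2\ge(1-k\delta^2/4)\|X'\|^2\ge\|X'\|^2/4$, and so $X$ is $m$-blind. $\blacksquare$

**Lemma 12.** *Let $k=8T$ and suppose $\ell Np\le k/40$. Then any $(T,N)$-method run with the oracle $G$ has $F(\hat x)-F^\star>\theta/8$ with probability at least $0.85$.*

*Proof.* We define a simulated run with a counter $m$, initially $0$. In each round, every query receives the far answer for the current $m$. The round *leaks* if, for some query, this differs from the near answer with the same seed.

After a leaking round, $m$ increases by $\ell+1$. After any other round, it increases by $1$. The simulation halts if $m$ exceeds $k/2$. We treat the output as one last, unanswered query.

*Step 1: with high probability, each query is blind for the counter in force when it is made.* The absence of a leak is itself information about unseen vectors, so Lemma 11 does not apply directly. We take a union bound over the time of the last leak.

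For $1\le i\le N+1$, $0\le t\le T$ and $0\le m'\le k/2$, define a point $X_{i,t,m'}$ by this procedure:

1. Run the simulation for $t$ rounds.
2. Continue with near answers, increasing the counter by one per round and never testing for leaks.
3. Return the $i$-th query as soon as it is chosen. Return $0$ if it is never chosen, or if a vector beyond $v_{m'}$ is needed first.

The point $X_{i,t,m'}$ depends only on $v_1,\dots,v_{m'}$, the seeds and the method's randomness. By Lemma 11, each of these points is blind for its own $m'$, except with total probability at most

$$(N+1)k^2\cdot2k^2(3dN)^{-4}\le1/20 .$$

Now consider the $i$-th query of the simulation. Let $m'$ be the counter in force when it is made. Let $t$ be the last earlier leaking round, or $0$ if there is none.

Rounds $1,\dots,t$, including their leak tests, use no vector beyond the counter's value after round $t$. That value is at most $m'$. The later completed rounds return near answers, which use no vector beyond $v_{m'}$. So the query equals $X_{i,t,m'}$, which proves the claim of Step 1.

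*Step 2: there are few leaks.* Let $Z$ count the queries that are blind for the current counter and whose near and far answers differ. Given the frame, the method's randomness and all earlier rounds, the current queries and counter are fixed, while the seeds are fresh. Lemma 10 gives $\mathbb EZ\le Np$. By Markov's inequality, $\ell Z\le k/4$ except with probability at most $1/10$.

*Step 3: conclusion.* With probability at least $0.85$, the events of both steps hold. Then at most $Z$ rounds leak, so the counter never exceeds $T+\ell Z<k/2$, and the simulation does not halt. By Lemma 10 every simulated answer is the true answer, so the simulated and true runs coincide. The output is $m$-blind for some $m\le k/2$, and Lemma 4(4) applies. $\blacksquare$

### C.2 Proof of Theorems 1, 7 and 8

Suppose a $(T,N)$-method violates (1), with $Q$ as in the relevant theorem. We show that it does not solve the class, provided $c$ is a small enough absolute constant.

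**Parameters.** Set

$$k=8T,\qquad\theta=\min\Big\{\frac1{\sqrt k},\ \frac1{16k^{3/2}\delta}\Big\},\qquad\gamma=\frac{10\varepsilon}{R\theta}.$$

In all three theorems $Q\le d/\Lambda$. Either $T<cQ$, or $T\le T^2<c^2d/\Lambda$. In both cases $T\le cd/\Lambda$. For small $c$, this gives $k\le d/2$ and $16\sqrt k\,\delta\le1$, so (2) holds.

**The function.** Give the method $\bar F(x)=\gamma R\,F(x/R)$. By Lemma 9, this function is convex, has a minimizer of norm $R$, and is $\gamma$-Lipschitz and $(50\varepsilon k^2/R^2)$-smooth.

Since $T<cT_0$, we have $50\varepsilon k^2/R^2\le\beta$. When $L$ is finite, we also have

$$\frac{\gamma^2}{L^2}=100\max\Big\{\frac kn,\ \frac{2^{14}k^3\Lambda}{dn}\Big\}\le1 .$$

So $\bar F\in\mathcal F(L,\beta,R)$. Lemma 9 also gives

$$\bar F(0)-\bar F^\star\le5\varepsilon.\tag{11}$$

An error above $\theta/8$ for $F$ is an error above $1.25\,\varepsilon$ for $\bar F$. If this occurs with probability at least $0.85$, the expected error exceeds $\varepsilon$. It then exceeds $\varepsilon$ for some fixed frame, and the method fails. It remains to establish this probability.

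**Two cases.** We have $k\delta^2/\theta^2=\max\{(k\delta)^2,(4k\delta)^4\}$. If $k\delta<1/4$, then $\ell=0$.

Otherwise $T\ge\sqrt{d/\Lambda}/256$. For small $c$, the violation of (1) then forces $T<cQ$. In this second case,

$$\eta:=\frac\delta\theta=\frac{1024\,k^{3/2}\Lambda}{d},\qquad\frac\ell k\le\eta^2,\qquad\gamma\delta=\frac{10\,\varepsilon\eta}{R}.$$

**Theorems 1 and 7.** Use the oracle $\gamma G(x/R,z)$ with $\sigma_0=\sigma/\gamma$. Take choice (V) for Theorem 1 and choice (B) for Theorem 7. By Lemma 10, this oracle is allowed.

By Lemma 12, it suffices to show $\ell Np/k\le1/40$. This is immediate if $\ell=0$. In the second case, under (V),

$$\frac{\ell Np}{k}\le135000\,\omega\Lambda^3\eta^4=O\Big(\frac{\omega\Lambda^7T^6}{d^4}\Big)=O\big((T/Q)^6\big).$$

Under (B),

$$\frac{\ell Np}{k}\le2250\,\frac{N\varepsilon}{\sigma R}\,\Lambda^{3/2}\eta^3=O\Big(\frac{N\varepsilon}{\sigma R}\cdot\frac{(\Lambda T)^{9/2}}{d^3}\Big)=O\big((T/Q)^{9/2}\big).$$

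The implied constants are absolute and $T/Q<c$. So both bounds are at most $1/40$ for small $c$.

**Theorem 8.** In round $t$, let the oracle answer $\gamma g_{t,t-1}(x/R)$ if this is within $\zeta$ of $\nabla\bar F(x)$, and $\nabla\bar F(x)$ otherwise. This is a $\zeta$-inexact oracle.

Consider the simulated run that always takes the first option. Its queries in round $t$ depend on the frame only through $v_1,\dots,v_{t-1}$. Apply Lemma 11 with a union bound over query numbers and rounds. With probability at least $0.95$, every rescaled query in round $t$ is $(t-1)$-blind, and the rescaled output is $T$-blind.

At a $(t-1)$-blind point, Lemma 4 and (8) give $\|g_{t,t-1}-\nabla F\|\le8\sqrt\lambda$. The error is zero if $\ell=0$. In the second case,

$$8\gamma\sqrt\lambda\le80\sqrt\Lambda\,\eta\,\varepsilon/R=\zeta\cdot O\big((T/Q)^{3/2}\big)\le\zeta .$$

So the true and simulated runs coincide, and Lemma 4(4) applies to the output. $\blacksquare$

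### C.3 Proof of Corollaries 2, 3, 5 and 6

**Corollary 2.** If $N=\tilde O(d^2/n)$, then $\omega=\tilde O(d^2/n^2)$, so $Q=\tilde\Omega((dn)^{1/3})$. Theorem 1 gives the lower bound.

For the upper bound, use SGD, the method of Lan (2012), or the method of Carmon et al. (2023), according to which term attains the minimum in $T^\star$. That term is at most $n$. The guarantees quoted in Section 2 then give $T=\tilde O(T^\star)$ and $N=\tilde O(n)$. $\blacksquare$

**Corollary 3.** Part 1 is Theorem 1 with $L=\infty$.

For part 2, put $R^2=2\varepsilon/\alpha$. Take the functions $\bar F$ of Appendix C.2 for accuracy $2\varepsilon$, smoothness $\beta-\alpha$ and $L=\infty$. Add $\frac\alpha2\|x\|^2$ to the function and $\alpha x$ to the oracle. The sum is $\alpha$-strongly convex and $\beta$-smooth. By (11), its initial gap is at most $10\varepsilon$.

Expected error $\varepsilon$ for the sum implies expected error at most $\varepsilon+\alpha R^2/2=2\varepsilon$ for $\bar F$. So (1) holds with $T_0=\sqrt{\beta/\alpha-1}$ and $\omega=\max\{1,2N\alpha\varepsilon/\sigma^2\}=\tilde O(1)$. $\blacksquare$

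**Corollary 5.** Since $T<cT_0$, Theorem 1 gives $T\ge cQ$, that is, $\omega\ge c^6d^4/(T^6\Lambda^7)$. The right side exceeds $1$ by the other hypothesis on $T$. Hence $\omega=N\varepsilon^2/(\sigma R)^2$, which gives the claim. $\blacksquare$

**Corollary 6.** The classical bound $N=\Omega(n)$ gives $T=\Omega(n/B)$. If $T\le(dn)^{1/3}$, the method makes at most $BT\le d^2/n$ queries, so Corollary 2 gives $T=\tilde\Omega((dn)^{1/3})$.

For the upper bound, take the method of Carmon et al. (2023) and split each of its rounds into batches of size at most $B$. $\blacksquare$
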